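# Validation Complexity of Client-Wise Hyperparameters in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized decentralized bilevel optimization (PDBO) gives each of $n$ clients its own hyperparameters, so the number of hyperparameters grows as fast as the pooled validation set. We ask whether PDBO therefore overfits that set. With $C$ loss weights and $m$ validation samples per client, existing uniform bounds give a gap of $\tilde O(\sqrt{C/m})$, however many clients take part. For regularized convex inner-costs with bounded gradients, we prove that the minimax rate is $\sqrt{\log C/(nm)}$, without dependence on the model dimension or on smoothness. The reason is geometric: the set of all models that PDBO can reach obeys the same Gaussian width bound as a set of $C$ points, with the same constant. We derive this from an exponential inequality for monotone maps. We then determine the worst-case cost of solving the inner-problem over a stochastic directed network, and treat hyperparameters that enter nonlinearly. Finally, when the gradient bound is dropped and $\log n\asymp\log C$, personalization multiplies the required validation size by $\Theta(\log n)$.

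## 1 INTRODUCTION

Terashita & Hara (2022) formulated personalization as a bilevel problem called PDBO. Clients train a model together by stochastic gradient push (SGP), and each tunes its own hyperparameters to reduce the average outer-cost. In the instance PDBO-DA, each client chooses a weight for every label. With 100 clients and the 62 labels of EMNIST, this amounts to 6,200 hyperparameters acting on one model.

That work explains how to estimate the hyper-gradient. We study a statistical question about the same formulation: *how much more validation data do client-wise hyperparameters need than shared ones?*

Counting parameters suggests $n$ times more. The bound of Oymak et al. (2021) is of order $\sqrt{h/N}$ for $h$ hyperparameters and $N$ validation samples, and both are proportional to $n$ in PDBO. The concern is practical, since large sets of hyperparameters can fit a validation set perfectly (Lorraine et al., 2020).

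We show that convexity changes this prediction. There are three contributions.

- We bound the Gaussian width of the reachable models by $(G/\mu)\sqrt{2\log C}$, where $G$ bounds the gradients and $\mu$ is the regularization strength. The constant is optimal, and the bound holds for every number of clients and every strongly connected directed network.
- We prove that the minimax excess outer-cost is of order $\sqrt{\log C/m}\,(n^{-1/2}+\tau)$, where $\tau$ compares the step size with the spectral gap of the network. Even for one client, this improves the known dependence on $C$ exponentially.
- We extend the upper bounds to smooth nonlinear hyperparameters, and show that a logarithmic cost of personalization appears when gradients are unbounded.

**Notation** $\|\cdot\|$ is the Euclidean or spectral norm, and $\Delta$ is the probability simplex in $\mathbb R^C$, with $C\ge2$. $Z$ is a standard Gaussian vector of the appropriate dimension. $K$ is a positive absolute constant that may change between occurrences. An $n\times n$ matrix acts blockwise on stacked vectors $(x_1,\dots,x_n)$, and $\Pi=\mathbf 1\mathbf 1^\top/n$. A map $U$ is *monotone* if $\langle U(x)-U(x'),x-x'\rangle\ge0$ for all $x,x'$ in its domain.

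## 2 PRELIMINARIES

**Inner-costs** The training data of the $i$-th client determine functions $g_{i1},\dots,g_{iC}$ on $\mathbb R^{d_x}$. Given $\mu>0$ and a hyperparameter $\lambda_i\in\Delta$, its inner-cost is

$$f_i(x,\lambda_i)=\frac\mu2\|x\|^2+\sum_{c=1}^C\lambda_{ic}\,g_{ic}(x).\tag{1}$$

In PDBO-DA, $\lambda_i$ is the softmax output and $g_{ic}$ is $C$ times the part of the local loss due to label $c$. Selecting a mixture of $C$ data sources is the case $n=1$. Per-example reweighting is the case $C=2$, with one example per client and $g_{i1}=0$.

**Assumption 1.** Every $g_{ic}$ is convex and differentiable.

**Consensus solution** The first inner-problem gives all clients the same model:

$$x_1^*(\lambda)=\dots=x_n^*(\lambda)=\arg\min_x\frac1n\sum_{i}f_i(x,\lambda_i).\tag{2}$$

**Stationary point of SGP** The second inner-problem is the stationary point of the expected SGP iteration (Nedić & Olshevsky, 2016). This is the object differentiated by Terashita & Hara (2022, Eqs. (4b) and (6)).

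Let $\bar P$ be the expected column-stochastic mixing matrix on $n\ge2$ clients, assumed irreducible. Let $\omega=\bar P\omega$ with $\sum_i\omega_i=n$. For a step size $\alpha>0$, stationarity reads $z_i=\sum_j\bar P_{ij}z_j-\alpha\nabla_x f_i(z_i/\omega_i,\lambda_i)$. With $x_i^*=z_i/\omega_i$ and $L=(I-\bar P)\operatorname{diag}(\omega)$, it becomes

$$\sum_jL_{ij}x_j^*+\alpha\nabla_x f_i(x_i^*,\lambda_i)=0,\qquad i\in[n].\tag{3}$$

The matrix $L$ has nonpositive off-diagonal entries and zero row and column sums. Hence $L_s=(L+L^\top)/2$ is the Laplacian of a connected undirected graph. The left side of Eq. (3) is then continuous and strongly monotone, so it has exactly one zero. That zero is generally not a consensus.

Let $\gamma>0$ be the second smallest eigenvalue of $L_s$. We set

$$\tau=\frac{\alpha\mu}{\alpha\mu+\gamma}\ \text{ for Eq. (3)},\qquad \tau=0\ \text{ for Eq. (2)}.$$

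**Gaussian width** The width of a bounded set is $w(\mathcal S)=\mathbb E\sup_{x\in\mathcal S}\langle Z,x\rangle$. It is the supremum of the widths of the finite subsets, and it is additive over Minkowski sums and Cartesian products. We use four standard facts (Vershynin, 2018, Chapters 7–8).

- *Sudakov–Fernique.* $w(M\mathcal S)\le\|M\|\,w(\mathcal S)$ for every matrix $M$.
- *Sudakov.* Any $N$ points at mutual distances at least $\delta$ have width at least $\delta\sqrt{\log N}/K$.
- *Dudley.* If $N(t)$ is the covering number of $\mathcal S$ at radius $t$, then $\mathbb E\sup\langle Z,x-x'\rangle\le K\int_0^\delta\sqrt{\log N(t)}\,dt$, the supremum being over $x,x'\in\mathcal S$ with $\|x-x'\|\le\delta$.
- *Talagrand.* If a continuous process satisfies $\mathbb Ee^{t(Y_x-Y_{x'})}\le e^{t^2s^2\|x-x'\|^2/2}$ for all $t,x,x'$, then with probability at least $1-\epsilon$,
$$\sup_{x,x'\in\mathcal S}(Y_x-Y_{x'})\le Ks\left(w(\mathcal S)+\operatorname{diam}(\mathcal S)\sqrt{\log(2/\epsilon)}\right).$$

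## 3 VALIDATION GAP OF PDBO

For either inner-problem, define the reachable sets

$$\mathcal X_i=\{x_i^*(\lambda):\lambda\in\Delta^n\},\qquad\mathcal X=\{(x_1^*(\lambda),\dots,x_n^*(\lambda)):\lambda\in\Delta^n\}.$$

**Assumption 2.** $\|\nabla g_{ic}(x)\|\le G$ for all $i$, $c$ and $x\in\mathcal X_i$.

The $i$-th client holds i.i.d. validation samples $\xi_{i1},\dots,\xi_{im}$, independent of the training data and of the other clients. Distributions may differ between clients. The empirical and population outer-costs are

$$\hat F(\lambda)=\frac1{nm}\sum_{i,k}\ell_i(x_i^*(\lambda);\xi_{ik}),\qquad\bar F(\lambda)=\mathbb E\hat F(\lambda).$$

The hyperparameters thus affect predictions only through the trained model, as in PDBO-DA. Some such restriction is necessary, because a parameter that acts only on one client's predictions must be learned from that client's $m$ samples.

**Assumption 3.** The loss $\ell_i(x;\xi)$ and its mean are continuous in $x$. For all $x,x'$, the centered version $D$ of $\ell_i(x;\xi)-\ell_i(x';\xi)$ satisfies $\mathbb Ee^{tD}\le e^{t^2\sigma^2\|x-x'\|^2/2}$ for all $t\in\mathbb R$.

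Every $\sigma$-Lipschitz loss qualifies, convex or not. So does a 1-Lipschitz loss of a linear predictor with standard Gaussian features, with $\sigma=O(1)$.

We study the *validation gap*

$$\mathrm{Gap}=\sup_{\lambda,\lambda'}\left[(\hat F-\bar F)(\lambda)-(\hat F-\bar F)(\lambda')\right].$$

Any data-dependent choice $\hat\lambda$ satisfies

$$\bar F(\hat\lambda)-\inf\bar F\le\hat F(\hat\lambda)-\inf\hat F+\mathrm{Gap}.\tag{4}$$

A bound on the gap therefore covers every outer algorithm and every number of outer-steps.

## 4 WIDTH OF REACHABLE MODELS OVER STOCHASTIC AND DIRECTED NETWORKS

### 4.1 A GAUSSIAN INEQUALITY FOR MONOTONE MAPS

In Eq. (2), one client can move the model by at most $2G/(\mu n)$. This stability alone is too weak. A map with that property can send the words of an error-correcting code to exponentially many orthogonal vectors, giving a width of order $\sqrt n$. We use instead the monotonicity of each individual gradient.

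**Lemma 1** (Monotone Shift). Let $\mathcal S\subset\mathbb R^d$ be finite, and let $X$ be the almost surely unique maximizer of $\langle Z,\cdot\rangle$ on $\mathcal S$. Every monotone $U:\mathcal S\to\mathbb R^d$ satisfies

$$\mathbb E\exp\left(-\langle Z,U(X)\rangle-\tfrac12\|U(X)\|^2\right)\le1.\tag{5}$$

Consequently, if $U_1,\dots,U_N$ ($N\ge1$) are monotone with values of norm at most $r$, then

$$\mathbb E\max_{c\in[N]}\langle -Z,U_c(X)\rangle\le r\sqrt{2\log N}.\tag{6}$$

Thus $U_c(X)$ obeys the same one-sided bound as a fixed vector, although it depends on $Z$ and may take arbitrarily many values. The proof is in Appendix A.1.

### 4.2 WIDTH AND MINIMAX RATE

**Theorem 2** (Width of Reachable Models). Suppose Assumptions 1 and 2 hold, and let $W=(G/\mu)\sqrt{2\log C}$. For both inner-problems,

$$w(\mathcal X_i)\le W\quad\text{for every }i,\qquad w(\mathcal X)\le W\left(2\sqrt n+n\tau\right).$$

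The first bound has the optimal constant. If $g_{ic}(x)=-G\langle e_c,x\rangle$ and all clients use the same weights $\lambda_1$, then $x_i^*=(G/\mu)\lambda_1$. These models have width $(1-o(1))W$ as $C\to\infty$. To first order, client-wise weights have the same worst-case width as shared weights.

Two special cases are useful outside decentralized learning.

- For $n=1$, the Pareto set of the $C$ regularized objectives has width at most $W$, although it may be curved and span far more than $C$ dimensions.
- For per-example reweighting, all $2^n$ models obtained by deleting terms from the training objective together have width at most $1.18\,G/\mu$.

**Theorem 3** (Validation Gap). Under Assumptions 1–3, with probability at least $1-\epsilon$,

$$\mathrm{Gap}\le K\frac{\sigma G}{\mu}\left(\sqrt{\frac{\log C+\log(1/\epsilon)}{nm}}+\tau\sqrt{\frac{\log C}{m}}\right).$$

For the consensus solution, the gap vanishes as $n\to\infty$ even with one validation sample per client. The next theorem shows that both terms are needed.

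**Theorem 4** (Minimax Lower Bound). Fix $n,m,C$ and either inner-problem, on any network. There are costs satisfying Assumptions 1 and 2 such that every rule $\hat\lambda$ has, for some validation distributions satisfying Assumption 3,

$$\mathbb E\bar F(\hat\lambda)-\inf\bar F\ge\frac{\sigma G}{10\mu}\sqrt{\frac{\log C}{m}}\cdot\frac1{\sqrt n}.$$

For Eq. (3) with $\bar P=(1-\gamma)I+\gamma\Pi$ and $0<\gamma\le1$, the last factor can be replaced by $\max\{n^{-1/2},\tau\}$.

By Eq. (4), minimizing the validation loss is therefore minimax optimal over networks with a given $\gamma\in(0,1]$. In the worst case, the clients gain the full benefit of pooling their validation data exactly when $\alpha\mu=O(\gamma/\sqrt n)$. Appendix A proves Theorem 2, and Appendix B proves Theorems 3 and 4.

### 4.3 RELAXATION OF THE ASSUMPTIONS

**Nonlinear hyperparameters** Let $f_i(x,\lambda_i)=\frac\mu2\|x\|^2+g_i(x,\lambda_i)$. Here $\lambda_i$ ranges over a subset $\Lambda$ of the unit ball of a norm $|\cdot|$ on $\mathbb R^{d_\lambda}$. Write $T_{i,\nu}=\nabla_xg_i(\cdot,\nu)$.

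**Assumption 4.** Each $g_i(\cdot,\nu)$ is convex and differentiable. There is $\kappa\ge1$ such that the following hold on $\mathcal X_i$ for all $\nu,\nu'\in\Lambda$. The map $T_{i,\nu}$ is bounded by $G$. The map $T_{i,\nu}-T_{i,\nu'}$ is bounded by $\kappa G|\nu-\nu'|$ and is $\kappa\mu|\nu-\nu'|$-Lipschitz.

**Theorem 5** (Smooth Hyperparameters). With Assumption 4 in place of Assumptions 1 and 2, Theorems 2 and 3 hold with $\log C$ replaced by $Kd_\lambda\log(2\kappa)$.

The bound counts the hyperparameters of one client, rather than all $nd_\lambda$ of them. The proof is in Appendix C.

**Unbounded gradients** We return to Eqs. (1) and (2). Heterogeneous clients may have large gradients that cancel in the average, while their weights have little effect. It is then natural to bound only that effect.

**Assumption 5.** $\|\nabla g_{ic}(x)-\nabla g_{ic'}(x)\|\le B$ for all $i,c,c'$ and $x\in\mathbb R^{d_x}$.

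**Theorem 6** (Cost of Heterogeneity). Consider Eq. (2) under Assumptions 1 and 5.

(a) The models reachable with shared weights have width at most $2(B/\mu)\sqrt{2\log C}$.

(b) With client-wise weights, $w(\mathcal X_1)\le K(B/\mu)\sqrt{\log C\cdot\log(nC)}$.

(c) For all $n,C\ge2$ and $G\ge B>0$, some instance that also satisfies Assumption 2 has

$$w(\mathcal X_1)\ge\frac{\sqrt{\log C}}{K\mu}\min\left\{G,\ B\sqrt{\log\min(n,C)}\right\}.$$

When $\log n\asymp\log C$, Theorems 2 and 6 show that the worst-case width is

$$\Theta\left(\frac{\sqrt{\log C}}{\mu}\min\left\{G,\,B\sqrt{\log n}\right\}\right).$$

For linear validation losses with noise $\mathcal N(0,\sigma^2I)$, we have $\mathbb E\,\mathrm{Gap}=2\sigma w(\mathcal X_1)/\sqrt{nm}$. In this regime, personalization therefore multiplies the worst-case validation size needed for a given gap by $\Theta(\min\{G^2/B^2,\log n\})$. The proof is in Appendix D.

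## 5 RELATED WORK

**Generalization in hyperparameter optimization** Oymak et al. (2021) prove uniform convergence of the validation loss by covering the hyperparameter set, which has dimension of order $nC$ here. Bao et al. (2021) and Zhang et al. (2026) analyze particular outer algorithms through stability, and the bound of Bao et al. grows with the number of outer-steps. Theorem 3 holds uniformly over all outer algorithms.

A bound on the norm of the model cannot replace Theorem 2. The Euclidean ball has width of order $\sqrt{d_x}$, and uniform convergence over it can require $\Omega(d_x)$ samples even for convex Lipschitz losses (Feldman, 2016).

**Selection of mixture weights** The closest work is Mansour et al. (2021), which treats our case $n=1$. For strongly convex losses with bounded gradients, they obtain a selection penalty of $\tilde O(\sqrt{C/m})$. Theorem 3 gives $O(\sqrt{\log C/m})$ for fixed $\sigma G/\mu$. Their $\Omega(\sqrt{C/m})$ lower bound does not constrain this ratio, so the results are consistent. Covering bounds need less structure than ours, and can be better for bounded losses when $G/\mu$ is large.

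Roy et al. (2023) study optimization over Pareto sets, and Wegel et al. (2026) study learning a new task from such sets through coverings.

**Gaussian inequalities** The first-order consequence of Eq. (5), $\mathbb E\langle Z,U(X)\rangle\ge0$, is an infinitesimal form of the Sudakov–Fernique inequality. Alexander (1985) treats the corresponding monotonicity of mean width geometrically. Changing variables along injective shifts is a classical device (Üstünel & Zakai, 2000), and Vitale (1996) obtains a different exponential inequality from the Wills functional. The chain rule of Maurer (2014) covers general Lipschitz maps, but its large leading constant prevents a direct application to fixed points. We are not aware of an earlier statement of Lemma 1 or Theorem 2.

The proof of Theorem 6(b) is a compression argument in the spirit of Maurey's method (Pisier, 1981). It uses the multiplicative-weights potential as in Hardt & Rothblum (2010), and a selection bound of the kind in Russo & Zou (2016).

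## 6 CONCLUSION

For regularized convex inner-costs with bounded gradients, client-wise weights have the same worst-case validation complexity as shared weights. A stochastic directed network adds one term, governed by the step size and the spectral gap. Without the gradient bound, personalization can cost a logarithmic factor.

Theorem 6(b) and (c) do not match when $\log n$ and $\log C$ are far apart. Our results also concern exact inner solutions and independent validation data. They do not cover the experiments of Terashita & Hara (2022), which train neural networks and evaluate the outer-cost on training data.

## A WIDTH OF REACHABLE MODELS

### A.1 PROOF OF LEMMA 1

For $x\in\mathcal S$, let

$$\mathcal C_x=\{z:\langle z,x-x'\rangle>0\text{ for all }x'\in\mathcal S\setminus\{x\}\}.$$

These cones partition $\mathbb R^d$ up to a null set, and $X=x$ when $Z\in\mathcal C_x$.

The translates $\mathcal C_x+U(x)$ are also pairwise disjoint. Indeed, suppose $z+U(x)=z'+U(x')$ with $z\in\mathcal C_x$, $z'\in\mathcal C_{x'}$ and $x\ne x'$. Then

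$$0=\langle z-z',x-x'\rangle+\langle U(x)-U(x'),x-x'\rangle>0,$$

a contradiction. With $\phi$ the standard Gaussian density, it follows that

$$1\ge\sum_x\int_{\mathcal C_x}\phi(z+U(x))\,dz=\sum_x\int_{\mathcal C_x}e^{-\langle z,U(x)\rangle-\|U(x)\|^2/2}\phi(z)\,dz.$$

This is Eq. (5). Applying it to $\theta U_c$ with $\theta>0$ gives $\mathbb Ee^{-\theta\langle Z,U_c(X)\rangle}\le e^{\theta^2r^2/2}$. By Jensen's inequality,

$$\mathbb E\max_c\langle-Z,U_c(X)\rangle\le\frac1\theta\log\sum_c\mathbb Ee^{-\theta\langle Z,U_c(X)\rangle}\le\frac{\log N}\theta+\frac{\theta r^2}2.$$

The infimum over $\theta$ gives Eq. (6). $\square$

### A.2 PROOF OF THEOREM 2

Every reachable model has norm at most $G/\mu$. For Eq. (2), this follows from the optimality condition. For Eq. (3), a client whose model has the largest norm satisfies $(L_{ii}+\alpha\mu)\|x_i^*\|\le L_{ii}\|x_i^*\|+\alpha G$. In particular, all widths are finite.

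Whenever we take a finite set of reachable points, we fix for each point one $\lambda$ that produces it.

**Consensus solution** Let $\mathcal S\subset\mathcal X_1$ be finite, with maximizer $X$. Optimality gives $\mu X=-\frac1n\sum_{i,c}\lambda_{ic}\nabla g_{ic}(X)$, where $\lambda$ depends on $X$. Therefore

$$\mu\langle Z,X\rangle\le\frac1n\sum_i\max_c\langle-Z,\nabla g_{ic}(X)\rangle.$$

Gradients of convex functions are monotone, so Eq. (6) gives $w(\mathcal S)\le W$. Hence $w(\mathcal X_1)\le W$ and $w(\mathcal X)=\sqrt n\,w(\mathcal X_1)\le\sqrt nW$.

**One client in the network** Choose $i$ with the largest $w(\mathcal X_i)$. Let $\mathcal S\subset\mathcal X_i$ be finite, with maximizer $X$. By Eq. (3),

$$(L_{ii}+\alpha\mu)X=\sum_{j\ne i}(-L_{ij})x_j^*(\lambda)-\alpha\sum_c\lambda_{ic}\nabla g_{ic}(X).$$

The coefficients $-L_{ij}$ are nonnegative and sum to $L_{ii}$. Also, $\mathbb E\langle Z,x_j^*(\lambda)\rangle\le w(\mathcal X_j)\le w(\mathcal X_i)$. Taking the inner product with $Z$ and using Eq. (6), we obtain

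$$(L_{ii}+\alpha\mu)\,w(\mathcal S)\le L_{ii}\,w(\mathcal X_i)+\alpha\mu W.$$

The supremum over $\mathcal S$ gives $w(\mathcal X_i)\le W$.

**All clients in the network** Let $A=L_s+\alpha\mu I$ and $R=A^{-1/2}(L-L_s)A^{-1/2}$. For $y=A^{1/2}x$ with $x\in\mathcal X$, define

$$U_{jc}(y)=(A^{-1/2}e_j)\otimes\nabla g_{jc}(x_j).$$

This map is monotone, because

$$\langle U_{jc}(y)-U_{jc}(y'),y-y'\rangle=\langle\nabla g_{jc}(x_j)-\nabla g_{jc}(x_j'),x_j-x_j'\rangle\ge0.$$

Since $A^{-1}\preceq(\Pi+\tau I)/(\alpha\mu)$, its values have norm at most $G\sqrt{(1/n+\tau)/(\alpha\mu)}$.

Multiplying Eq. (3) by $A^{-1/2}$ gives

$$y=-Ry-\alpha\sum_{j,c}\lambda_{jc}U_{jc}(y).$$

The matrix $R$ is skew-symmetric and hence monotone. On a finite subset of $A^{1/2}\mathcal X$, apply Eq. (6) with $N=1$ to $R$, and with $N=C$ for each $j$. This yields

$$w(A^{1/2}\mathcal X)\le nW\sqrt{\alpha\mu(1/n+\tau)}.$$

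As $\|(I-\Pi)A^{-1/2}\|=\sqrt{\tau/(\alpha\mu)}$, the Sudakov–Fernique inequality gives

$$w((I-\Pi)\mathcal X)\le nW\sqrt{\tau/n+\tau^2}\le W(\sqrt n+n\tau).$$

Finally, $w(\Pi\mathcal X)\le\sqrt n\,w\!\left(\frac1n\sum_i\mathcal X_i\right)\le\sqrt nW$. Adding the two bounds completes the proof. $\square$

## B MINIMAX RATE

### B.1 PROOF OF THEOREM 3

For $x\in\mathcal X$, let

$$Y_x=\frac1{nm}\sum_{i,k}\left(\ell_i(x_i;\xi_{ik})-\mathbb E\ell_i(x_i;\xi_{ik})\right).$$

Then $\mathrm{Gap}=\sup_{x,x'}(Y_x-Y_{x'})$. By independence and Assumption 3, Talagrand's inequality applies with $s=\sigma/(n\sqrt m)$. Insert Theorem 2 and $\operatorname{diam}(\mathcal X)\le2\sqrt nG/\mu$. $\square$

### B.2 PROOF OF THEOREM 4

Let $\Gamma=\Pi$ for Eq. (2) and $\Gamma=\alpha\mu(L+\alpha\mu I)^{-1}$ for Eq. (3). Put $\rho_j=\|\Gamma e_j\|$. The columns of $\Gamma$ sum to one, so $\rho_j\ge n^{-1/2}$. For $\bar P=(1-\gamma)I+\gamma\Pi$ we have $\Gamma=\Pi+\tau(I-\Pi)$, and thus $\rho_j^2=1/n+\tau^2(1-1/n)\ge\tau^2$.

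Take orthonormal vectors $e_{jc}\in\mathbb R^{nC}$ and $g_{jc}(x)=-G\langle e_{jc},x\rangle$. Then

$$x_i^*=\frac G\mu\sum_{j,c}\Gamma_{ij}\lambda_{jc}e_{jc}.$$

Draw $c_1,\dots,c_n$ independently and uniformly from $[C]$. Let $\ell_i(x;\xi)=-\langle\xi,x\rangle$ and

$$\xi_{ik}\sim\mathcal N\Big(s\sum_j\frac{\Gamma_{ij}}{\rho_j}e_{jc_j},\ \sigma^2I\Big),\qquad s=\sigma\sqrt{\frac{\log C}{2m}}.$$

Assumptions 1–3 hold, and

$$\bar F(\lambda)-\inf\bar F=\frac{Gs}{\mu n}\sum_j\rho_j(1-\lambda_{jc_j}).$$

Fix $j$ and condition on the other labels. Let $\mathbb P_0$ be the law of the data with the $j$-th term removed from all means. Let $R_c$ be the likelihood ratio of the hypothesis $c_j=c$ against $\mathbb P_0$. Then $\mathbb E_0R_c^2=e^{ms^2/\sigma^2}=\sqrt C$, so

$$\mathbb E\hat\lambda_{jc_j}=\frac1C\,\mathbb E_0\sum_c\hat\lambda_{jc}R_c\le\frac1C\Big(\sum_c\mathbb E_0R_c^2\Big)^{1/2}=C^{-1/4}\le2^{-1/4}.$$

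Since $(1-2^{-1/4})/\sqrt2>1/10$, both claims hold on average over the labels, and hence for some choice of them. $\square$

## C PROOF OF THEOREM 5

Reachable models again have norm at most $G/\mu$. For $k\ge0$, let $\epsilon_k=2^{-k}/(6\kappa)$. Take an $\epsilon_k$-net of $\Lambda$ with at most $(3/\epsilon_k)^{d_\lambda}$ points, and let $\nu_k$ be a net point nearest to $\nu$. For $k\ge1$ we have $|\nu_k-\nu_{k-1}|\le2^{-k-1}/\kappa$. Define

$$V_0=T_{i,\nu_0},\qquad V_k(x)=T_{i,\nu_k}(x)-T_{i,\nu_{k-1}}(x)+2^{-k-1}\mu x\quad(k\ge1).$$

By Assumption 4, each $V_k$ is monotone on $\mathcal X_i$ and bounded there by $2^{-k}G$. As $\nu$ varies, $V_k$ ranges over at most $C_k=(18\kappa2^k)^{2d_\lambda}$ maps. Telescoping gives

$$\nabla_xf_i(x,\nu)=\frac\mu2x+\sum_{k\ge0}V_k(x),\qquad x\in\mathcal X_i.$$

Repeat Appendix A.2 with $\mu/2$ in place of $\mu$, applying Eq. (6) separately for each $k$. That argument uses only the monotonicity, the number and the norms of the maps. The parameter $\tau$ can only decrease, and $W$ becomes

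$$\frac2\mu\sum_{k\ge0}2^{-k}G\sqrt{2\log C_k}\le K\frac G\mu\sqrt{d_\lambda\log(2\kappa)}.$$

Appendix B.1 is unchanged. $\square$

## D COST OF HETEROGENEITY

### D.1 PROOF OF THEOREM 6(a) AND (b)

Rescale the model and the costs so that $\mu=B=1$, and write $x^*$ for the consensus solution. For $\lambda,q\in\Delta^n$, define

$$h_{ic}=\nabla g_{ic}(x^*(q))-\sum_{c'}q_{ic'}\nabla g_{ic'}(x^*(q)),\qquad r=\frac1n\sum_{i,c}\lambda_{ic}h_{ic}.$$

Then $\|h_{ic}\|\le1$ and $\sum_cq_{ic}h_{ic}=0$. The vector $r$ is the gradient at $x^*(q)$ of the objective with weights $\lambda$. Strong convexity gives

$$\|x^*(\lambda)-x^*(q)\|\le\|r\|\le\min\{1,\ \max_i\|\lambda_i-q_i\|_1\}.\tag{7}$$

**Shared weights** Fix a reachable model $x_0$ and let $U_c(x)=x_0+\frac1n\sum_i\nabla g_{ic}(x)$. At a model $x$ with shared weights $\lambda_1$, we have $\sum_c\lambda_{1c}U_c(x)=x_0-x$. This vector has norm at most 1 by Eq. (7). The vectors $U_c(x)$ differ by at most 1, so $\|U_c(x)\|\le2$. Eq. (6) gives $\mathbb E\langle Z,X-x_0\rangle\le2\sqrt{2\log C}$, which proves (a).

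**Encoding client-wise weights** We encode $\lambda$ by a word over $\{+,-,\#\}$, using a sequence of independent standard Gaussian vectors. Start with uniform $q$ and run phases $l=1,\dots,J$, where $J=\lceil\log_2(nC)\rceil$. In phase $l$, set $\epsilon_l=2^{-l}$ and $\eta=\epsilon_l/\sqrt{2\pi}$.

While $\|r\|>\epsilon_l$, take the next Gaussian vector $\zeta$, write the sign $s$ of $\langle\zeta,r\rangle$, and update

$$q_{ic}\leftarrow\frac{q_{ic}\,e^{\eta s\langle\zeta,h_{ic}\rangle}}{\sum_{c'}q_{ic'}\,e^{\eta s\langle\zeta,h_{ic'}\rangle}}.$$

The vectors $h_{ic}$ and $r$ are recomputed after each update. Once $\|r\|\le\epsilon_l$, write $\#$ and end the phase.

The potential $\frac1n\sum_i\mathrm{KL}(\lambda_i\|q_i)$ is nonnegative and initially at most $\log C$. One update decreases it by

$$\eta|\langle\zeta,r\rangle|-\frac1n\sum_i\log\sum_cq_{ic}e^{\eta s\langle\zeta,h_{ic}\rangle}.$$

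For either fixed sign, Jensen's inequality shows that each logarithm is nonnegative and has mean at most $\eta^2/2$. For the chosen sign, its mean is therefore at most $\eta^2$. The conditional expected decrease is at least $\eta\epsilon_l\sqrt{2/\pi}-\eta^2=\epsilon_l^2/(2\pi)$.

If phase $l$ makes $T_l$ updates, it follows that $\sum_l\epsilon_l^2\,\mathbb ET_l\le2\pi\log C$. In particular, every phase ends almost surely. The length $N_l=\sum_{j\le l}(T_j+1)$ of the word after phase $l$ satisfies

$$\sum_l\epsilon_l^2\,\mathbb EN_l\le\frac43\sum_j\epsilon_j^2(\mathbb ET_j+1)\le K\log C.\tag{8}$$

**Chaining** Let $X$ maximize $\langle Z,\cdot\rangle$ over a finite $\mathcal S\subset\mathcal X_1$. Encode its weights with Gaussian vectors independent of $Z$. Let $X_l=x^*(q)$ after phase $l$. The point $X_0$ is deterministic, and Eq. (7) gives $\|X-X_l\|\le\epsilon_l$ for $l\ge0$. Hence $\|X_l-X_{l-1}\|\le3\epsilon_l$.

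Condition on the encoding vectors. The word $\mathsf w$ written through phase $l$ then determines $u_{\mathsf w}=X_l-X_{l-1}$. The possible words end at their $l$-th $\#$, so they are prefix-free and $\sum_{\mathsf w}3^{-|\mathsf w|}\le1$. For $\theta>0$,

$$\theta\langle Z,u_{\mathsf w}\rangle-|\mathsf w|\log3\le\log\sum_{\mathsf w'}3^{-|\mathsf w'|}e^{\theta\langle Z,u_{\mathsf w'}\rangle}.$$

The right side has mean at most $9\theta^2\epsilon_l^2/2$. Taking expectations and optimizing $\theta$ gives

$$\mathbb E\langle Z,X_l-X_{l-1}\rangle\le K\epsilon_l\sqrt{\mathbb EN_l}.$$

By Eq. (8) and Cauchy–Schwarz, these terms sum to at most $K\sqrt{J\log C}$.

By Eq. (7), the covering number of $\mathcal X_1$ at radius $t\le1$ is at most $(3/t)^{nC}$. Since $\epsilon_J\le1/(nC)$, Dudley's inequality gives $\mathbb E\langle Z,X-X_J\rangle\le K$. This proves (b). $\square$

### D.2 PROOF OF THEOREM 6(c)

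Let $J=\lfloor\min\{G^2/B^2,\ \log_{1000}n,\ \log_2C\}\rfloor$. If $J=0$, then $n<1000$, and the instance $g_{ic}(x)=-\frac B2\langle e_c,x\rangle$ suffices.

For $J\ge1$, we construct an instance with $\mu=1/2$, gradient differences at most $K$, gradients at most $K\sqrt J$, and width at least $\sqrt{J\log C}/K$. Rescaling it gives the claim.

**Target models** Let $Q=\lfloor C^{1/J}\rfloor\ge2$, so that $J\log Q\ge\frac12\log C$. We index labels by $c=(c_1,\dots,c_J)\in[Q]^J$, and fill any remaining labels with duplicates.

Put $k_l=1000^l$. We may assume that $k_J$ divides $n$. Otherwise, use $n'\ge n/2$ clients with $k_J\mid n'$, multiply their functions by $n/n'$, and give the others zero functions.

The model is $x=(x^1,\dots,x^J)$ with $x^l\in\mathbb R^{k_l\times Q}$. By the Gilbert–Varshamov bound, there is a code $\mathcal W_l\subset[Q]^{k_l}$ of size at least $Q^{k_l/6}$ whose distinct words agree in at most $3k_l/4$ positions. For $s\in\mathcal W_l$, let

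$$v_s=\frac1{k_l}\sum_{b=1}^{k_l}e_{b,s_b}.$$

Then $k_l\|v_s\|^2=1$, and $k_l\langle v_s,v_{s'}\rangle\le3/4$ for $s\ne s'$. By Sudakov's inequality, these points have width at least $\sqrt{\log Q}/K$. Their product $\mathcal V$ over the $J$ levels has width at least $\sqrt{J\log C}/K$. It remains to make every point of $\mathcal V$ reachable.

**Functions of one level** At level $l$, divide the clients into $k=k_l$ equal blocks. Fix a client in block $b$. For $a\in[Q]$, let

$$y_a=kx^l_{b,a},\qquad r_a=\max\left(\{0\}\cup\{k\langle v_s,x^l\rangle:s\in\mathcal W_l,\ s_b=a\}\right),$$

and define

$$\begin{aligned}
A_a&=1-y_a+\tfrac12(r_a-1), & N_a&=\max\{\|y-e_a\|_\infty,\ r_a-1,\ \max_{a'\ne a}r_{a'}-\tfrac34\},\\
R_a&=1-y_a+8(r_a-1), & \Theta_a&=\max\{0,\ A_a+N_a\}-0.01,\\
M&=\max\{\|y\|_\infty,\ \max_ar_a\}, & \Psi&=\max\{\max_aR_a,\ 3M-4\}.
\end{aligned}$$

These functions are convex, piecewise affine and $Kk$-Lipschitz. Moreover, $r_a$ is $\sqrt k$-Lipschitz. They have three properties.

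(i) *Everywhere, $A_a\le\Psi+6$ and $\Theta_a\le\Psi+6$.* Indeed, $A_a\le\frac12+\frac32M$ and $N_a\le M+1$, so both $A_a$ and $\Theta_a$ are at most $3M+2$.

(ii) *If $A_a\ge\Theta_a-0.01$, then $\Psi=R_a$.* The hypothesis gives $N_a\le0.02$ and $A_a\ge-0.02$. Hence $r_a\ge0.92$ and $R_a\ge-0.66$. On the other hand, $R_{a'}\le-0.82$ for $a'\ne a$, and $3M-4\le-0.94$.

(iii) *At $v_s$ with $s_b=a$, we have $A_a=\Psi=0$ and $\Theta_a=-0.01$.* This follows from $y=e_a$, $r_a=1$ and $r_{a'}\le3/4$. Near this point, $A_a/k$ is affine with gradient $-e_{b,a}+\frac12v_s$.

**Inner-costs** For this client and a label $c$, let $A^l,R^l,\Theta^l,\Psi^l$ denote the level-$l$ functions with $a=c_l$, divided by $k_l$. Note that $\Psi^l$ does not depend on $c$. Define the convex function

$$g_c=\max_{1\le t\le J+1}\beta_t,\qquad\beta_t=\sum_{l<t}A^l+\Theta^t+\sum_{l>t}\Psi^l,$$

with $\Theta^{J+1}=\Psi^{J+1}=0$. The levels occupy orthogonal coordinates, so $g_c$ is $K\sqrt J$-Lipschitz.

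**Gradient differences** Suppose $g_c(x)=\beta_t(x)$, and let $l<t$. By (i),

$$0\le\beta_t-\beta_l\le A^l-\Theta^l+\sum_{j>l}\frac6{k_j}\le A^l-\Theta^l+\frac{0.01}{k_l}.$$

Property (ii) gives $\Psi^l=R^l$ at $x$. Therefore $g_c-\sum_l\Psi^l$ agrees at $x$ with

$$D_t=\sum_{l<t}(A^l-R^l)+\Theta^t-\Psi^t.$$

The function $A^l-R^l=-7.5(r_{c_l}-1)/k_l$ is $7.5k_l^{-1/2}$-Lipschitz. These constants are summable, so every $D_t$ is $K$-Lipschitz.

The continuous piecewise affine function $g_c-\sum_l\Psi^l$ agrees everywhere with one of the $D_t$, so it is $K$-Lipschitz too. Consequently, $g_c-g_{c'}$ is $K$-Lipschitz for all labels $c,c'$.

**Reachability** Let $v=(v_{s^1},\dots,v_{s^J})\in\mathcal V$. A client in blocks $b_1,\dots,b_J$ puts all its weight on the label with $c_l=s^l_{b_l}$. By (iii), $\beta_{J+1}(v)=0>\beta_t(v)$ for $t\le J$. Thus $g_c$ is affine near $v$, with level-$l$ gradient $-e_{b_l,c_l}+\frac12v_{s^l}$.

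These gradients average over the clients to $-v/2$. Since $\mu=1/2$, the point $v$ solves Eq. (2).

Finally, convolve all the functions $g_c$ with a smooth probability density of sufficiently small support. This makes them differentiable. It preserves convexity, both Lipschitz bounds, and the gradients at the finitely many points just used. Hence $\mathcal V\subset\mathcal X_1$. $\square$
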